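# Hardness of approximating the minimum spanning tree with hop restrictions on a Hamiltonian cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given $n$ points of a metric space in a cyclic order, and a hop bound for every two consecutive points. We seek a cheapest spanning tree that obeys these bounds. Hassin and Levin solved this problem in polynomial time for bounds in $\{1,2\}$. We prove that, unless P = NP, allowing any larger value rules out a constant approximation ratio. When all the bounds equal a fixed $k\ge4$, approximation within $n^{1/\lfloor k/2\rfloor-\epsilon}$ is NP-hard. For bounds in $\{3,4\}$ the factor is $n^{1-\epsilon}$. Both exponents are optimal. For bounds in $\{2,3\}$ the factor is $n^{1/2-\epsilon}$. The lower bounds also hold for a linear order, and there a randomized algorithm attains the exponent $1/2$.

**Keywords:** Minimum spanning tree, Hop-restriction, Hardness of approximation.

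## 1 Introduction

Let $V$ be a set of $n$ vertices with a metric $d$, where zero distances are allowed. Let $G=(V,E)$ be a *requirement graph*, with a positive integer *bound* $u_{vw}$ on each edge. A spanning tree of the complete graph on $V$ is *feasible* if it joins the ends of each $(v,w)\in E$ by at most $u_{vw}$ edges. The METRIC MINIMUM SPANNING TREE WITH HOP RESTRICTIONS PROBLEM (RHMST) asks for a feasible tree of least cost.

Hassin and Levin [15] studied bounds in $\{1,2\}$. They solved the problem exactly when $G$ is a Hamiltonian cycle. On this case they built an exact algorithm for 2-connected graphs and a constant factor approximation for all graphs. We ask whether any of these results extends to larger bounds.

When $G$ is a spanning star with equal bounds, RHMST is the BOUNDED DEPTH SPANNING TREE PROBLEM. It has an $O(\log n)$-approximation [2], and a constant factor approximation for each fixed depth [16]. Thus large bounds alone do not cause polynomial hardness.

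The TREE $k$-SPANNER PROBLEM is NP-complete for $k\ge4$ [4] and, by a recent result, for $k=3$ [6]. With cost 1 on the edges of $G$ and cost 2 elsewhere, it follows that RHMST is NP-hard for each uniform bound $k\ge3$. This argument uses general requirement graphs, and its gap is at most 2.

In the HOP-CONSTRAINED STEINER FOREST PROBLEM the solution may contain cycles and the costs need not be metric. It is hard to approximate within $2^{\log^{1-\epsilon}n}$ under a quasi-polynomial complexity assumption [7], and it has polylogarithmic bicriteria approximations [14]. Neither result applies directly to RHMST.

In the problem of INFERRING A TREE FROM WALKS, one seeks a smallest labelled tree in which given strings can be read. Maruyama and Miyano [18] showed that it is easy for one walk and NP-complete for several partial walks. Our reductions view the requirement cycle as one long walk, some of whose letters the solution may choose.

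We prove the following lower bounds for every fixed $\epsilon>0$. Each holds when $G$ is a Hamiltonian cycle, and also when $G$ is a Hamiltonian path.

| Bounds | NP-hard to approximate within | Ratio attained |
|---|---|---|
| all equal to a fixed $k\ge4$ | $n^{1/\lfloor k/2\rfloor-\epsilon}$ | $O(n^{1/\lfloor k/2\rfloor})$ |
| in $\{3,4\}$ | $n^{1-\epsilon}$ | $O(n)$ |
| in $\{2,3\}$ | $n^{1/2-\epsilon}$ | $O(n)$; expected $O(\sqrt{n\log n})$ for a path |
| all equal to 3 | every constant | as in the previous row |

In particular, fix a nonempty finite set of allowed bounds and assume P $\ne$ NP. The problem on a Hamiltonian cycle has a constant factor approximation if and only if this set is contained in $\{1,2\}$.

The upper bounds in the first two rows come from the low-depth trees of Dinitz, Elkin and Solomon [8], which are built without looking at $G$. So in these cases a single cycle has the same approximation exponent as an arbitrary requirement graph. We do not determine the best ratio in the last row, or in the third row for cycles.

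## 2 Preliminaries

We call the edges of $G$ *steps*, and write $opt$ for the optimal cost. Each reduction lists the vertices in a sequence, and a closing step joins the last vertex to the first. The cheap trees that we construct satisfy the closing step, and our lower bounds never use it. Hence each proof covers both cycles and paths.

We define $d$ by placing the vertices at *locations* of a finite metric space. Several vertices may share a location. It is convenient to allow a tree to have additional nodes, called *hubs*, which are also placed at locations.

**Lemma 2.1** *A tree with hubs that contains $V$, obeys the bounds and costs $c$ can be turned, in polynomial time, into a feasible spanning tree of cost at most $2c$.*

**Proof:** Root the tree at a vertex of $V$, and repeatedly delete hubs that are leaves. Let $\lambda(x)$ be the least cost of a downward path from $x$ to $V$, so that $\lambda(x)=0$ for $x\in V$. Each hub chooses the first edge of such a path. Contract the chosen edges. Each contracted class is a downward path with exactly one vertex of $V$, at its bottom. We obtain a tree on $V$, and no hop distance has increased.

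An uncontracted edge from $x$ to its child $y$ now costs at most
$$\lambda(x)+d(x,y)+\lambda(y)\le2\big(d(x,y)+\lambda(y)\big).$$
Here $d(x,y)+\lambda(y)$ is the cost of $(x,y)$ together with the class of $y$. These edge sets are disjoint. ∎

The locations will be partitioned into *sites*. An edge of a spanning tree $T$ is *long* if it joins different sites, and the ends of long edges are *portals*. Let $\bar T$ be obtained by contracting all the edges that are not long. Each node of $\bar T$ belongs to one site. In our reductions different sites are at distance at least 1. Therefore, if $T$ costs $c$, then it has at most $2c$ portals and $\bar T$ has at most $c+1$ nodes.

**Observation 2.2** *Suppose that the $v-w$ path in $T$ has at most three edges and neither $v$ nor $w$ is a portal. If they are in different sites, then the path has three edges and only the middle one is long. If they are in the same site, then it has no long edge.*

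A path in a rooted tree is *vertical* if one end is an ancestor of the other. A single node counts as a vertical path.

**Observation 2.3** *The highest node of a path splits it into two vertical paths. A vertical path is determined by its lowest node and its length.*

A *pattern* is a word $p\in\{0,1,*\}^\ell$. A string $z\in\{0,1\}^\ell$ *matches* $p$ if $z_j=p_j$ whenever $p_j\ne*$. The next lemma takes a power of a coloring instance in order to make the patterns short. Chalermsook, Laekhanukit and Nanongkai [5] use this device for problems in learning theory.

**Lemma 2.4** *Fix $\eta>0$. Given $g$ patterns of length $\ell\le g^\eta$, it is NP-hard to distinguish between the following cases.*

- *YES: There are at most $g^\eta$ strings such that every pattern is matched by one of them.*
- *NO: Every string matches at most $g^\eta$ patterns.*

**Proof:** By Feige and Kilian [12], as derandomized by Zuckerman [22], it is NP-hard to distinguish $N$-vertex graphs of chromatic number at most $N^\eta$ from those of independence number at most $N^\eta$. Give each vertex $a$ a pattern of length $N$, with 1 at $a$, 0 at its neighbors, and $*$ elsewhere. The vertices matched by one string are independent. Conversely, the indicator of an independent set matches all its members.

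Let $t=\lceil2/\eta\rceil$, and take all $g=N^t$ concatenations of $t$ such patterns. Both counts are raised to the power $t$. For $N\ge t$ we have $\ell=tN\le g^\eta$. ∎

We may assume that $g$ exceeds any given constant. The next upper bound is known [8], and we include its short proof.

**Lemma 2.5** *Let $h\ge1$ be a fixed integer. If all the bounds are at least $2h$, then RHMST has a $2hn^{1/h}$-approximation, for every $G$.*

**Proof:** Number the vertices $0,\ldots,n-1$ along a Hamiltonian path $P$ that costs at most twice a minimum spanning tree. Write the numbers with $h$ digits in base $b=\lceil n^{1/h}\rceil$. The parent of $i>0$ is obtained by setting its last nonzero digit to zero. This tree has depth at most $h$, so it is feasible. For each digit position, at most $b-1$ of the corresponding tree edges pass over any edge of $P$. Thus the tree costs at most $h(b-1)$ times the cost of $P$. ∎

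## 3 Bounds of four or more are allowed

In this section we reduce from Lemma 2.4. The cycle spells out all the patterns. A cheap tree has few vertical paths, and we show that for most patterns one of these paths determines a matching string.

We treat two variants together. In *Variant I*, $k\ge4$ is fixed and $h=\lfloor k/2\rfloor$. In *Variant II*, $h=1$.

Let $m=2\ell$. The sites are $S_0$ and, for $j=1,\ldots,m$, the five sites $A_j^0,A_j^1,M_j,B_j,S_j$. The locations of each site are the words of length at most $h-1$ over $\{1,\ldots,g\}$. They form a tree rooted at the empty word, in which a word of length $i\geq1$ is joined to its prefix of length $i-1$ at cost $g^{-i}$. This tree costs $h-1$. The roots of every two sites are joined at cost 1, and we take the shortest path metric.

There is one *piece* for each pattern $p$ and each word $y$ of length $h-1$. Let $P=pp$ be the pattern written twice. The *forward pass* of the piece starts with a vertex in $S_0$. For $j=1,\ldots,m$ it continues as follows.

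- If $P_j=b\in\{0,1\}$, it has one vertex in each of $A_j^b,M_j,B_j,S_j$, in this order. The four steps leading to them are *tight*.
- If $P_j=*$, it has one vertex in $M_j$ and then one in $S_j$. The two steps leading to them are *loose*.

Each vertex has a *depth* $r\in\{1,\ldots,h\}$, and is placed at the word $y_1\cdots y_{r-1}$ of its site. A step between depths $r$ and $r'$ has bound $r+r'+1$ if it is tight, and $r+r'+2$ if it is loose.

In Variant II all depths are 1, so these bounds are 3 and 4. In Variant I the depths are:

- $h$ in $A_j^b$ and $B_j$;
- $k-1-h$ in every $S_j$, and in $M_j$ when $P_j\ne*$;
- $h-1$ in $M_j$ when $P_j=*$.

They lie between 1 and $h$ because $k\ge4$, and every resulting bound equals $k$.

A piece consists of its forward pass followed by a reversed copy on new vertices. The pieces are concatenated in any order. The remaining steps stay within $S_m$ or within $S_0$. They get bound $k$ in Variant I and bound 3 in Variant II. There are $g^h$ pieces, so
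$$n\le2(8\ell+1)g^h\le18g^{h+\eta}.\tag{1}$$

**Lemma 3.1** *In the YES case, $opt\le18hg^{2\eta}$.*

**Proof:** For each of the at most $g^\eta$ strings, let $z\in\{0,1\}^m$ be that string written twice. Form a path of hubs at the roots of
$$S_0,\ A_1^{z_1},M_1,B_1,S_1,\ \ldots,\ A_m^{z_m},M_m,B_m,S_m.$$
These paths share their first hub and are otherwise disjoint. Make each of their hubs the root of its own copy of the tree of its site. The total cost is at most $h(8\ell+1)g^\eta\le9hg^{2\eta}$.

For each piece choose a path whose string matches its pattern. Attach each vertex, at cost zero, to the hub at its location in the copies belonging to this path. A vertex of depth $r$ is then $r$ hops from the root of its copy.

The two roots involved in a step are adjacent if the step is tight, and two hops apart if it is loose. For the remaining steps the roots coincide, and the ends are at most $2h$ hops apart. All the bounds are obeyed, and Lemma 2.1 applies. ∎

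Now let $T$ be any feasible tree, and let $c\ge1$ be its cost. The piece of $(p,y)$ is *bad* if one of the following holds, and *good* otherwise.

(a) It contains an end of an edge of $T$ of positive cost.

(b) For some $1\le i\le h-1$, an edge of $T$ of cost at least $g^{-(i-1)}$ has an end, in any site, at a word that begins with $y_1\cdots y_i$.

**Lemma 3.2** *At most $2hc$ patterns have no good piece.*

**Proof:** Positive distances are at least $g^{-(h-1)}$, so (a) holds for at most $2cg^{h-1}$ pieces. For a fixed $i$, the edges in (b) give at most $2cg^{i-1}$ prefixes, and each prefix belongs to $g^{h-i}$ pieces. Hence at most $2hcg^{h-1}$ pieces are bad. Each pattern has $g^{h-1}$ pieces. ∎

**Lemma 3.3** *In a good piece, the path in $T$ of a tight step has exactly one long edge. The path of a loose step has at most two.*

**Proof:** Consider a path in $T$ that starts at a vertex $v$ of the piece, of depth $r$. We claim that, for $1\le i\le r$, its $i$-th vertex after $v$ is in the site of $v$, at a word beginning with $y_1\cdots y_{r-i}$.

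For $i=1$ this holds because (a) fails. Suppose that it holds for some $i<r$. Since (b) fails, the next edge costs less than $g^{-(r-i-1)}$. An edge that leaves the set of words of this site with prefix $y_1\cdots y_{r-i-1}$ costs at least that much. This proves the claim.

The ends of a tight or loose step are in different sites. If their depths are $r$ and $r'$, then at least $r$ edges precede the first long edge and at least $r'$ follow the last. The lemma follows from the bound of the step. ∎

For a good piece, let $\Pi$ be the path in $\bar T$ between the nodes containing the first and last vertices of its forward pass. By Lemma 3.3, it has at most $8\ell$ edges.

**Lemma 3.4** *If $P_j=b\in\{0,1\}$, then $\Pi$ has an edge $e_j$ between the sites $A_j^b$ and $M_j$, and no edge between $A_j^{1-b}$ and $M_j$. The edges $e_j$ can be chosen to appear on $\Pi$ in increasing order of $j$.*

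**Proof:** Call the nodes of $\bar T$ that contain vertices of the forward pass *stops*. There is a different stop for each vertex, since the pass repeats no site. The paths of the steps form a walk between the ends of $\Pi$. Each such path has at most two edges. Therefore every edge used by a step is incident with one of the two stops of that step.

Let $e_j$ and $f_j$ be the edges of the tight steps from $A_j^b$ to $M_j$ and from $M_j$ to $B_j$. A step that uses either edge must have a stop in $A_j^b$, $M_j$ or $B_j$. There are four such steps. All are tight, and their four edges are different.

Thus the walk crosses each of $e_j,f_j$ exactly once, so both lie on $\Pi$. The walk makes its first crossings of the edges of $\Pi$ in their order along $\Pi$. This gives the order of the $e_j$.

Finally, every edge of $\Pi$ is used by the walk, and so is incident with a stop. There is no stop in $A_j^{1-b}$. The only stop in $M_j$ already has two edges of $\Pi$, namely $e_j$ and $f_j$. Hence no edge of $\Pi$ joins these two sites. ∎

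**Lemma 3.5** *In the NO case, $opt\ge g^{1-2\eta}/(38h)$.*

**Proof:** Root $\bar T$. For a good piece, split $\Pi$ at its highest node. By Lemma 3.4, either the first part contains all the $e_j$ with $j\le\ell$, or the second contains all those with $j>\ell$. Let $\Pi'$ be such a part, and let $J$ be the corresponding half of $\{1,\ldots,m\}$.

For $j\in J$, set $z_j=1$ if $\Pi'$ has an edge between $A_j^1$ and $M_j$, and $z_j=0$ otherwise. By Lemma 3.4 this string matches the pattern of the piece. It depends only on $\Pi'$ and $J$. By Observation 2.3, at most $2(c+1)(8\ell+1)\le36c\ell$ strings arise. Together with Lemma 3.2 this gives
$$g\le2hc+36c\ell g^\eta\le38hcg^{2\eta}.$$
∎

**Theorem 3.6** *Fix $\epsilon>0$, and let $G$ be restricted to Hamiltonian cycles or to Hamiltonian paths.*

1. *For each fixed $k\ge4$, RHMST with all bounds equal to $k$ is NP-hard to approximate within $n^{1/\lfloor k/2\rfloor-\epsilon}$.*
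2. *RHMST with bounds in $\{3,4\}$ is NP-hard to approximate within $n^{1-\epsilon}$, even if all distances are 0 or 1.*

*The ratios $O(n^{1/\lfloor k/2\rfloor})$ and $O(n)$, respectively, are attainable in polynomial time.*

**Proof:** By Lemmas 3.1 and 3.5, the gap is $\Omega(g^{1-4\eta})$. By (1), this is $\Omega(n^{(1-4\eta)/(h+\eta)})$, which exceeds $n^{1/h-\epsilon}$ for small $\eta$ and large $g$. The upper bounds follow from Lemma 2.5. ∎

## 4 The bounds are two and three

In this section there are no loose steps. Instead we make a letter cheap to change when it is represented by one vertex, and expensive to change when it is represented by many. Steps of bound 2 keep these many vertices together. This is the content of Lemma 2.4 of [15], which we use in the following form.

**Lemma 4.1** *Let $x,w_1,\ldots,w_t$ be distinct vertices of a tree $T$, with consecutive $w_i$ at most two hops apart. If $w_1$ and $w_t$ are adjacent to $x$, then every $w_i$ is adjacent to $x$.*

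**Proof:** Otherwise there are neighbors $w_i,w_j$ of $x$, with $j\ge i+2$, such that none of $w_{i+1},\ldots,w_{j-1}$ is a neighbor of $x$. The paths between consecutive members of $w_i,\ldots,w_j$ then avoid $x$. So two neighbors of $x$ are connected in $T-x$, which is impossible. ∎

Take an instance of Lemma 2.4, and again let $m=2\ell$. The sites are $0,\ldots,m$. Site $j$ has two locations, $(j,0)$ and $(j,1)$, at distance $1/g$. Locations in different sites are at distance 1.

For a pattern $p$, with $P=pp$, the piece is a sequence of *blocks*
$$Q_0,Q_1,\ldots,Q_m,Q'_{m-1},\ldots,Q'_1.$$
If $j\ge1$ and $P_j\ne*$, then $Q_j$ consists of $g$ vertices at $(j,P_j)$. Every other block with index $j$ is a single vertex at $(j,0)$. Concatenate the $g$ pieces. Steps within a block have bound 2, and all others have bound 3. We have $n\le4g^{2+\eta}$.

**Lemma 4.2** *In the YES case, $opt\le12g^{2\eta}$. In the NO case, $opt\ge g^{1-\eta}/9$.*

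**Proof:** In the YES case, write each chosen string twice to obtain $z$, and form a path of hubs at $(0,0),(1,z_1),\ldots,(m,z_m)$. The paths share their first hub. Attach the vertices of each piece, site by site, to a path that matches its pattern. This obeys the bounds. Only single-vertex blocks pay for their attachment, at most $1/g$ each. The cost is at most $mg^\eta+2m\le6g^{2\eta}$, and Lemma 2.1 applies.

In the NO case, let $T$ be feasible with cost $c$. Let $T_0$ be its minimal subtree containing the portals. Call a vertex *special* if it is a portal or is adjacent in $T_0$ to a portal. All leaves of $T_0$ are portals, so the degrees of the portals in $T_0$ sum to at most twice their number. Hence at most $6c$ vertices are special.

Consider a piece without special vertices, and a block $Q_j=(w_1,\ldots,w_t)$ with $1\le j\le m$. By Observation 2.2, the incoming step enters site $j$ at a portal $x$ adjacent to $w_1$. The outgoing step leaves it at a portal $x'$ adjacent to $w_t$.

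We claim that $x=x'$. Otherwise let $(x,y)$ be the first edge of the $x-x'$ path. Both its ends are special. The walk in $T$ through $x,w_1,\ldots,w_t,x'$ must use this edge. But every edge of this walk has an end in $Q_j$, because the bounds within the block are 2. This is a contradiction.

Write $x_j$ for this common portal. Then $x_1,\ldots,x_m$ is a path in $T$, and by Lemma 4.1 all of $Q_j$ is adjacent to $x_j$. If $P_j\ne*$ and $x_j$ is not at $(j,P_j)$, these $g$ edges cost 1 in total. They are different for different pieces, so this happens in at most $c$ pieces.

For at least $g-7c$ patterns, therefore, the locations of $x_1,\ldots,x_m$ spell a string that matches $pp$. Root $T$. One of the paths $x_1,\ldots,x_\ell$ and $x_{\ell+1},\ldots,x_m$ is vertical. Read in the order of its sites, it spells a string that matches $p$. This path is determined by its lowest vertex, which is one of at most $2c$ portals. Hence $g-7c\le2cg^\eta$. ∎

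**Theorem 4.3** *For every $\epsilon>0$, RHMST with bounds in $\{2,3\}$ is NP-hard to approximate within $n^{1/2-\epsilon}$, both for Hamiltonian cycles and for Hamiltonian paths.*

**Proof:** The gap in Lemma 4.2 is $\Omega(g^{1-3\eta})=\Omega(n^{(1-3\eta)/(2+\eta)})$. Take $\eta$ small. ∎

## 5 All the bounds are three

In this section neither loose steps nor blocks are available. We reduce from an assignment problem that is a case of SUBMODULAR FACILITY LOCATION, introduced by Svitkina and Tardos [20]. That problem has an $O(\log\log n)$-approximation [1]. Whether it has a constant ratio is the subject of a recent paper of Elmachtoub, Natura and Neuwohner [9], and we claim no priority on that question. We need an NP-hardness gap for explicitly given instances, and prove it below.

We begin with a bounded-degree form of the set cover reduction of Lund and Yannakakis [17].

**Lemma 5.1** *For every integer $C\ge1$ there are constants $D$ and $\gamma>0$ with the following property. Consider set systems in which each set has at most $D$ elements, and each element is in at least one and at most $D$ sets. Given such a system and an integer $F$, it is NP-hard to distinguish between the following cases.*

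- *Some $F$ sets cover all the elements.*
- *Any choice of at most $CF$ sets leaves more than a fraction $\gamma$ uncovered.*

**Proof:** We use the following form of Label Cover [10, 11, 19]. For each $\sigma>0$ there is a fixed alphabet $\Sigma$. The input is a bipartite graph with constant left degree $a$, constant right degree $b$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labelling satisfies $f$ if $\pi_f$ maps its left label to its right label. It is NP-hard to distinguish instances in which all the edges can be satisfied from those in which at most a fraction $\sigma$ can.

Take $\sigma=1/(16C^2)$. Replace each left vertex by $a$ copies and each right vertex by $b$ copies, and join all copies of adjacent vertices. The graph becomes regular. The optimal fraction is unchanged, as one sees by choosing a random copy of each vertex. Let $F$ be the new number of vertices.

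The elements are the pairs $(f,\Lambda)$, where $f$ is an edge and $\Lambda\subseteq\Sigma$. There is a set for each vertex $v$ and label $s$. It contains the pairs $(f,\Lambda)$ with $v\in f$ for which $\pi_f(s)\in\Lambda$ if $v$ is on the left, and $s\notin\Lambda$ if $v$ is on the right. A satisfying labelling gives a cover by $F$ sets.

In the other case, choose at most $CF$ sets. At least half of the edges have at most $4C$ chosen labels at their two ends. If two of these labels satisfy such an edge, a random choice among the chosen labels satisfies it with probability at least $1/(4C^2)$. Hence at least a quarter of all the edges have no satisfying pair of chosen labels. For such an edge $f$, let $\Lambda$ be the set of labels chosen at its right end. Then $(f,\Lambda)$ is uncovered. So $\gamma=2^{-|\Sigma|}/5$ suffices. ∎

An instance of the assignment problem has two finite sets $I$ and $\Omega$, a partition of $I\times\Omega$ into *clients*, and a location for each client in a finite metric space $X$. We write $[e,\omega]$ for the client containing $(e,\omega)$. For a map $\phi$ from the clients to $X$, define:

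- $dist(\phi)$, the average over $(e,\omega)$ of the distance from the location of $[e,\omega]$ to $\phi[e,\omega]$;
- $open(\phi)$, the average over $\omega$ of $|\{\phi[e,\omega]:e\in I\}|$.

We use the density Hales–Jewett theorem [13]. It states that for every finite alphabet $W$ and every $\theta>0$ there is an $L$ such that each subset of $W^L$ of density at least $\theta$ contains a *line*. A line is a family of words $\omega(y)$, $y\in W$, that have the letter $y$ in a fixed nonempty set of positions and agree elsewhere. Our use of it follows Verbitsky's argument for parallel repetition [21].

**Lemma 5.2** *Fix an integer $C\ge1$. Given an instance of the assignment problem and a positive integer $F$ in unary, it is NP-hard to distinguish between the following cases, even if the diameter of $X$ is bounded by a constant depending on $C$.*

- *YES: Some $\phi$ has $dist(\phi)\le1$ and $open(\phi)\le F$.*
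- *NO: No $\phi$ has $dist(\phi)\le C$ and $open(\phi)\le CF$.*

**Proof:** Apply Lemma 5.1 with $2C$. Let $I$ be the set of elements, let $H$ be the incidence graph of elements and sets, and put $\rho=\lceil4C/\gamma\rceil$.

A *conflict* is a nonempty set of elements that all lie within distance $\rho$ of one node of $H$, but are not all contained in one set of the system. Since $H$ has bounded degree, each element is in at most $K$ conflicts, for a constant $K\ge1$. For the same reason we can greedily color the sets with a constant number $Q$ of colors, so that different sets within distance $2\rho+2$ get different colors.

Let $col(e)$ be the set of colors of the sets containing $e$. For every conflict $A$,
$$\bigcap_{e\in A}col(e)=\emptyset.\tag{2}$$
Indeed, two sets of the same color that meet $A$ are within distance $2\rho+2$, and so are equal.

Let $Z$ be the integers modulo $2\rho+2$, with the cyclic distance. Let
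$$W=\bigcup_{i\in Z}\{i,i+1\}^Q.$$
Take the constant $L$ given by the density Hales–Jewett theorem for $\theta=\gamma/(4K)$, and put $\Omega=W^L$. For $\omega\in\Omega$ and a color $q$, let $\omega_q\in Z^L$ list the $q$-th entries of the letters of $\omega$. Any two of $\omega_1,\ldots,\omega_Q$ differ by at most 1 in every coordinate.

Let $X=V(H)\times Z^L$. Its distance is the maximum of the distance in $H$, truncated at $\rho+1$, and the $L$ cyclic distances. The client $[e,\omega]$ consists of the pairs $(e,\omega')$ with $\omega'_q=\omega_q$ for all $q\in col(e)$. Its location is $(e,\omega_q)$, where $q$ is the least color in $col(e)$.

Suppose that $F$ sets cover $I$. For each $e$ fix one of them, $S$, that contains $e$. Assign $[e,\omega]$ to $(S,\omega_q)$, where $q$ is the color of $S$. This is well defined on clients, and it gives the YES case.

Suppose now that the set system is in the second case, and that $dist(\phi)\le C$. Call a conflict $A$ *active* at $\omega$ if the clients $[e,\omega]$, $e\in A$, are all assigned to the same point and are all within distance $\rho$ of it. We claim that each conflict is active on less than a fraction $\theta$ of $\Omega$.

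Otherwise some conflict $A$ is active on a whole line. Let $z(y)$ be the common point at $\omega(y)$. Suppose that $y,y'\in W$ differ only in entry $q$. By (2), some $e\in A$ has $q\notin col(e)$. Then $[e,\omega(y)]=[e,\omega(y')]$, and so $z(y)=z(y')$.

We can pass from $(i,\ldots,i)$ to $(i+1,\ldots,i+1)$ within $W$ by changing one entry at a time. Thus all the constant letters give the same point $z$. At a varying position of the line, the client locations for the letter $(i,\ldots,i)$ have coordinate $i$. For one value of $i$ this is at distance $\rho+1$ from the corresponding coordinate of $z$. This contradiction proves the claim.

For each $\omega$, discard the elements whose clients are assigned to a distance greater than $\rho$, and those that belong to an active conflict. The average discarded fraction is at most $C/\rho+K\theta\le\gamma/2$. So for at least half of the $\omega$ it is at most $\gamma$.

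For such an $\omega$, group the remaining elements by their assigned points. Each group lies within distance $\rho$ of a node of $H$. It is not a conflict, since it would then be active. Hence each group is contained in a set of the system, and there must be more than $2CF$ groups. It follows that $open(\phi)>CF$. ∎

**Theorem 5.3** *RHMST with all bounds equal to 3 is NP-hard to approximate within any constant, both for Hamiltonian cycles and for Hamiltonian paths.*

**Proof:** Take an instance of Lemma 5.2, and let the integer $\Delta\ge1$ bound the diameter of $X$. Put
$$\Phi=F|\Omega|,\qquad R=2C\Phi\Delta,\qquad \delta=\frac{F}{R|I|}.$$
There are five sites. One is a single location $r$. For $i=1,2$, the site $X^i$ is a copy of $X$ with distances multiplied by $\delta$. The site $Y^i$ has a location $o^i$, and a location $\alpha^i$ for each $\alpha\in\Omega$. All other distances between different locations are 1. This is a metric because $\delta\Delta\le1$.

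Each pair $(e,\omega)$ gets $R$ identical pieces. Let $\kappa$ be the location of its client, and let $\alpha_1,\ldots,\alpha_t$ be the members of $\Omega$ that occur in this client. A piece starts with a vertex at $r$. Then, first for $i=1$ and then for $i=2$, it has vertices at
$$\kappa^i,\ o^i,\alpha_1^i,o^i,\alpha_2^i,\ldots,o^i,\alpha_t^i,o^i,\ \kappa^i,\ r.$$
Concatenate the pieces, and give every step the bound 3.

In the YES case, start with a hub at $r$. For each point $z$ used by $\phi$ and each $i$, attach to it a path of two new hubs, at $z^i$ and $o^i$. To the second of these attach a new hub at $\alpha^i$ for each $\alpha$ such that $z\in\{\phi[e,\alpha]:e\in I\}$. There are at most $\Phi$ such pairs $(z,\alpha)$, so these edges cost at most $6\Phi$.

Attach the vertices of each piece to the corresponding hubs for the point $z$ assigned to its client. Consecutive vertices use equal or adjacent hubs, so the bounds are obeyed. Only the four vertices at $\kappa^1$ and $\kappa^2$ pay for their attachment. Over all pieces they pay at most $4\delta R|I||\Omega|=4\Phi$. By Lemma 2.1, $opt\le20\Phi$.

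In the NO case, suppose that a feasible tree $T$ costs $c\le C\Phi/2$. It has at most $2c\le R/2$ portals. So at least half of the pieces of each pair $(e,\omega)$ contain no portal. Root $\bar T$. For a node $N$ other than the root, let $x(N)$ be the end outside $N$ of the long edge from $N$ to its parent.

Consider a piece without portals. By Observation 2.2, all its vertices in $Y^i$ lie in one node $N_i$ of $\bar T$. Its five consecutive vertices at $o^1,\kappa^1,r,\kappa^2,o^2$ give a path of four edges from $N_1$ to $N_2$. For at least one $i$, the neighbor of $N_i$ on this path is its parent. Fix such an $i$. By Observation 2.2, $x(N_i)$ lies in $X^i$ and is adjacent to a vertex of the piece at $\kappa^i$. We say that the piece *proposes* the point of $X$ at which $x(N_i)$ is placed, with *witness* $N_i$.

Let $\phi$ assign each client to the nearest point proposed by one of its pieces. The edges joining the pieces to their vertices $x(N_i)$ are all different, since each has just one end that is not a portal. Therefore
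$$\tfrac12R\,|I||\Omega|\,\delta\cdot dist(\phi)\le c,$$
and so $dist(\phi)\le2c/\Phi\le C$.

If $z=\phi[e,\alpha]$, then the witness $N$ of the chosen proposal contains a vertex at $\alpha^i$. A witness determines its proposed point, so different pairs $(z,\alpha)$ give different pairs $(N,\alpha)$. Each witness is a subtree of $T$ inside one site $Y^i$, and it also contains a vertex at $o^i$. Its cost is thus at least the number of locations $\alpha^i$ that it contains. Hence $open(\phi)\le c/|\Omega|\le CF$, contrary to the NO case.

The gap is therefore at least $C/40$, and $C$ is arbitrary. ∎

## 6 An approximation algorithm when $G$ is a Hamiltonian path

In this section we show that the exponent in Theorem 4.3 is attained for paths. We use Bartal's random partitions [3]. For any $\delta>0$, one can sample in polynomial time a partition of $V$ into sites of diameter at most $\delta$ that separates each pair $v,w$ with probability $O(\log n)\,d(v,w)/\delta$.

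Given $\delta$, Algorithm FOLD proceeds as follows. Its third stage is the usual folding of a walk into a tree (compare [18]).

1. Sample a partition and choose a representative vertex in each site. All hubs of a site will be placed at its representative.
2. Cut the path $G$ into segments by removing each step of bound 2 that joins different sites.
3. Scan each segment, starting with a new hub in the site of its first vertex. If the next vertex is in the site of the current hub, stay there. Otherwise move to the neighboring hub in the site of that vertex, creating it as a new leaf if there is none. Attach each vertex to the hub reached for it.
4. Add the removed steps as edges, and apply Lemma 2.1.

**Theorem 6.1** *When $G$ is a Hamiltonian path with bounds in $\{2,3\}$, a randomized polynomial-time algorithm finds a feasible tree of expected cost $O(\sqrt{n\log n})\,opt$.*

**Proof:** The graph built by FOLD is a tree. The ends of a step are adjacent, or share a hub, or have adjacent hubs. The last case occurs only for bound 3. So the output is feasible.

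Let $\mu$ be the cost of a minimum spanning tree. A star is feasible, so $\mu\le opt\le n\mu$, and we may assume $\mu>0$. By trying $O(\log n)$ values and keeping the best output, we may take $\delta=\Theta(opt\sqrt{\log n/n})$. Fix an optimal tree $T$, and let $s$ be its number of long edges for the sampled sites. The expectation of $s$ is $O(\sqrt{n\log n})$.

At most $4s$ steps have an end that is a portal of $T$. By Observation 2.2, they include all the removed steps. Each of them adds at most one edge other than an attachment. This edge costs at most $opt$, as does any distance in $V$.

The other steps form at most $4s+1$ runs of consecutive steps. By Observation 2.2, each run describes a walk in $\bar T$ that stays in place or crosses one edge at each step.

Whenever this walk returns to a node, FOLD returns to the same hub. To see this, use induction on the length of the closed walk. It suffices to consider a walk that goes from a node $N$ to a neighbor $N'$, makes a closed walk at $N'$, and returns to $N$. FOLD moves from a hub $x$ to a neighbor $x'$, and by induction it returns to $x'$. No hub has two neighboring hubs in the same site, so FOLD then returns to $x$.

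Consequently, within a run, only the first crossing of a long edge $e$ can create a hub. The new edge costs at most $2\delta$ more than $e$. At most $n$ hubs are created in all, and the attachments cost at most $n\delta$. Before Lemma 2.1 is applied, the tree therefore costs at most
$$(8s+1)\,opt+3n\delta.$$
Taking expectations completes the proof. ∎
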